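\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VAL}{\mathrm{VAL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deq}{\triangleq}

\title{Bandit Submodular Maximization under Matroid Constraints:\\ Optimal Rank Dependence via Wachspress Sampling}
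\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial bandits whose rewards are monotone submodular and whose actions are the independent sets of a rank-$k$ matroid on $n$ elements. The best known $(1-1/e)$-regret for general matroids is $O((nk^2)^{1/3}T^{2/3})$. We give an oracle-polynomial algorithm that plays only independent sets and has expected $(1-1/e)$-regret
$O(\min\{(nk)^{1/3}T^{2/3},\,n^{5/3}k^{7/3}\})$.

We also prove lower bounds for partition matroids. With exact observations, the coefficient $(nk)^{1/3}$ of $T^{2/3}$ is optimal, and any horizon-independent bound must be superlinear in $n$. With bounded additive noise, $\Theta((nk)^{1/3}T^{2/3})$ is the minimax regret over a range of horizons that grows polynomially with $n/k$. The algorithm samples its sets from the Wachspress coordinates of the matroid polytope, which lets one observed value estimate the marginal contributions of all sampled elements at once.
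\end{abstract}

\tableofcontents

\section{Introduction}

A recommendation slate or a deployment of sensors is usually judged by one aggregate outcome. That outcome has diminishing returns in the items chosen, and the choice is restricted by quotas or other independence requirements. Monotone submodular maximization over a matroid models such decisions. When the objective is known, the factor $1-1/e$ is attainable in polynomial time \citep{ccpv}, and no larger constant is attainable with polynomially many value queries \citep{nw}.

In the bandit version, the learner picks an independent set $S_t$ on each of $T$ rounds and sees only $f_t(S_t)$, where the functions $f_t$ are chosen by an adversary. It competes with $1-1/e$ times the reward of the best fixed independent set. Because every query is also a play, the learner cannot evaluate the dependent sets that most offline algorithms use. \citet{wz} overcame this difficulty for arbitrary matroids, with regret $\widetilde O((nk^2)^{1/3}T^{2/3})$. \citet{qa} removed the logarithmic factors and allowed noisy observations in $[0,1]$.

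Both bounds become nontrivial only after about $nk^2$ rounds. Under a cardinality constraint $nk$ rounds suffice, since \citet{qa} obtain $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$ in that case. Their method draws the items independently of one another, which a general matroid does not permit. This leads to the following question.
\begin{quote}
\emph{What is the optimal dependence of the regret on the rank, and are general matroids harder to learn over than cardinality constraints?}
\end{quote}

\paragraph{Main results.}
We first show that the rate $(nk)^{1/3}T^{2/3}$ is attainable for every matroid. The formal statements are Theorems~\ref{thm:rate} and~\ref{thm:cap}.

\begin{theorem}\label{thm:main}
For every rank-$k$ matroid on $n$ elements and every horizon $T$, a randomized oracle-polynomial algorithm that plays one independent set per round achieves
\[
\Bigl(1-\frac1e\Bigr)\max_{O\in\I}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(S_t)
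=O\Bigl(\min\bigl\{(nk)^{1/3}T^{2/3},\;n^{5/3}k^{7/3}\bigr\}\Bigr).
\]
The same holds with unbiased observations in $[0,1]$. The bound $O((nk)^{1/3}T^{2/3})$ also holds under additive noise in $[-1,1]$.
\end{theorem}

The first term improves the general-matroid bounds of \citet{wz} and \citet{qa} by a factor $k^{1/3}$. The next theorem, a short form of Theorem~\ref{thm:lower}, shows that this is all that can be gained in the coefficient.

\begin{theorem}\label{thm:intro-lower}
Let $C$ be a large universal constant. Suppose that $k\ge C\log n$, that $\Lambda\deq n/(Ck\log^4n)\ge1$, and that $nk\le T\le nk\Lambda^{2/3}$. On some partition matroid, every algorithm has worst-case $(1-1/e)$-regret $\Omega(\sqrt{nkT})$ with exact observations and $\Omega((nk)^{1/3}T^{2/3})$ with additive noise.
\end{theorem}

Under additive noise, the two theorems determine the minimax regret in this range up to a constant. For exact observations, which is the model of \citet{wz}, they have two consequences. First, the regret is linear at $T=nk$, so a bound $c(n,k)T^{2/3}$ valid for all $T$ requires $c(n,k)=\Omega((nk)^{1/3})$. Second, at the largest admissible $T$ the regret is $\widetilde\Omega(n^{4/3}k^{2/3})$. The $O(nk^3)$ bound for cardinality constraints therefore fails already for partition matroids of logarithmic rank. For exact observations and $T\gg nk$ our upper and lower bounds do not match, and we leave that gap open.

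\subsection{Technical Overview}

\paragraph{Where a factor of the rank is lost.}
The earlier algorithms for general matroids simulate an exchange walk, following \citet{gkss}, and each exploratory query measures the gain of a single exchange. A query containing up to $k$ elements thus yields information about one of them.

Suppose instead that we draw an independent set $A$ with marginals $x$ and query a random subset of $A$. Correlating the answer with the presence of $j$ estimates the marginal value of every $j\in A$. However, this is the marginal value \emph{conditional on $j\in A$}. If the conditioning makes substitutes of $j$ more likely, the learner undervalues $j$, and the approximation argument breaks down.

\paragraph{A distribution for which conditioning is harmless.}
Let $h(\theta)$ be the largest $\theta$-weight of an independent set. We draw $\theta$ with density proportional to $\exp(\ip{x}{\theta}-h(\theta))$ and let $A$ be the greedy solution. Whatever the other weights are, $j$ is selected with probability exactly $x_j$, and selecting it can only remove other elements. Conditional marginal values are therefore at least the unconditional ones. This gives a linear upper bound on the approximation gap, whose $j$th coefficient has an estimator with second moment $O(1/x_j)$. Square-root regularization then gives the first term of Theorem~\ref{thm:main}.

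\paragraph{Long horizons.}
Trying several elements as forced members of the solution raises the factor by $\Omega(1/k)$, at an additive cost $O(n^2k^2)$. We run this more expensive procedure with probability only $(k/n)^{1/3}$. Its expected surplus pays for the exploration of the cheaper procedure, and the total cost becomes subquadratic in $n$.

\paragraph{Lower bounds.}
A learner that finds the optimum has negative approximation regret. A hard instance must therefore offer a small gain that is expensive to learn, while keeping the optimum hidden. We use a coverage function on $O(\log n)$ large parts, whose optimum is invisible until two of its elements are queried together. We add a small perturbation on which an uninformed learner falls short of $1-1/e$. Recovering the shortfall requires finding hidden elements in many other parts, and these are visible only when some large parts are left empty.

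\subsection{Related Work}

\paragraph{Adversarial submodular bandits.}
\citet{sg} obtained $T^{2/3}$ regret under a cardinality constraint, and \citet{wan23} did so for partition matroids. Table~\ref{tab} lists the recent bounds. We borrow two ideas from this work. \citet{nt} pay for exploration with an approximation factor slightly above $1-1/e$. \citet{qa} charge the second moment of the estimator to the reward, using the square-root regularizer familiar from semi-bandits \citep{abl}. Both papers estimate many coordinates from one query under a cardinality constraint.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Constraint & $(1-1/e)$-regret\\
\midrule
\citet{nt} & cardinality & $O(k\sqrt{nT\log(n/k)})$\\
\citet{qa} & cardinality & $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$\\
\citet{wz} & any matroid & $\widetilde O((nk^2)^{1/3}T^{2/3})$\\
\citet{qa} & any matroid & $O((nk^2)^{1/3}T^{2/3})$\\
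Theorem~\ref{thm:main} & any matroid & $O(\min\{(nk)^{1/3}T^{2/3},n^{5/3}k^{7/3}\})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for adversarial monotone rewards with feasible queries.}\label{tab}
\end{table}

\paragraph{Non-oblivious potentials.}
Integrating marginal values against the weight $e^{\tau-1}$ goes back to \citet{fw14}. It was developed for continuous problems by \citet{zhang22} and used for bandits by \citet{wan23}. Gaining $\Omega(1/k)$ by guessing one optimal element is the standard partial enumeration technique; see \citet{fw14}.

\paragraph{Barycentric coordinates and negative dependence.}
Our sampling probabilities are the Wachspress coordinates of $x$, defined for general polytopes by \citet{warren}. We were led to them by their relation to the matrix of \citet{izm}, explained by \citet{winter}. On a base polytope that matrix can be read as a reversible version of the balanced fractional exchanges of \citet{wz}. The dependence property we need is a coupling form of the weak negative regression of \citet{qs}, and we prove it directly.

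\paragraph{Lower bounds.}
\citet{tjj} prove $T^{2/3}$-type lower bounds against a robust greedy benchmark. That benchmark can exceed $1-1/e$ times the optimum, so their bounds do not transfer to our notion of regret. Hiding the optimum behind a symmetric function follows \citet{nw}, and the factorial weights we use resemble the tight examples of \citet{fw12}.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:wach} defines the sampling distribution and derives the linearization. Section~\ref{sec:alg} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. The appendix contains two facts about Hellinger distance.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\alpha\deq1-1/e$ and $y_+\deq\max\{y,0\}$. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ by $S+j$ and $S-j$, and write $\1_S$ for the indicator vector of $S$.

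\paragraph{Matroids.}
The matroid $\M=(\U,\I)$ is given by an independence oracle, and $P\deq\operatorname{conv}\{\1_I:I\in\I\}$. Loops cannot be played, so we delete them. In Sections~\ref{sec:wach} and~\ref{sec:alg} we use $n\ge k\ge1$ only as upper bounds on $|\U|$ and on the rank. The results there thus apply to contractions of $\M$ as well.

\paragraph{Bandit protocol.}
Monotone submodular functions $f_1,\dots,f_T:2^\U\to[0,1]$ are fixed before play. Our upper bounds do not need $f_t(\varnothing)=0$, and our hard instances satisfy it. On round $t$ the learner plays $S_t\in\I$, earns $f_t(S_t)$, and observes a fresh random value $Y_t$ whose law depends only on $(t,S_t)$ and has mean $f_t(S_t)$. Put
\[
\OPT\deq\max_{O\in\I}\sum_{t=1}^Tf_t(O),\qquad R_\alpha(T)\deq\alpha\,\OPT-\E\sum_{t=1}^Tf_t(S_t).
\]
The feedback is \emph{exact} if $Y_t=f_t(S_t)$, \emph{bounded} if $Y_t\in[0,1]$, and \emph{additive} if $|Y_t-f_t(S_t)|\le1$. Set $\sigma=0$ in the first two cases and $\sigma=1$ in the third. Then
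\begin{equation}\label{eq:noise}
|Y_t|\le2,\qquad \E[Y_t^2\mid S_t]\le f_t(S_t)+\sigma^2.
\end{equation}
An algorithm is \emph{oracle-polynomial} if each round takes $\operatorname{poly}(n,\log T)$ independence queries and real arithmetic operations.

\paragraph{Multilinear extension.}
For a monotone submodular $f:2^\U\to[0,1]$, let $F(y)$ be the expected value of $f$ on a set that contains each $j$ independently with probability $y_j$. We write $R\sim\tau A$ for this random set when $y=\tau\1_A$. We use two standard facts; proofs appear in \citet[Lemmas 2.2 and 2.3]{wz}.

\begin{lemma}\label{lem:multi}
The derivative $\partial_jF(y)$ lies in $[0,1]$, does not depend on $y_j$, and is nonincreasing in $y$. For all $O\subseteq\U$, we have $\sum_{j\in O}\partial_jF(y)\ge f(O)-F(y)$.
\end{lemma}

\section{Wachspress Sampling and Linearization}\label{sec:wach}

For $\theta\in\mathbb R^\U$, write $\theta(I)\deq\sum_{j\in I}\theta_j$ and $h(\theta)\deq\max_{I\in\I}\theta(I)$. Outside a null set, all subsets of $\U$ have different weights. The maximizer $A(\theta)$ is then unique, and the greedy algorithm finds it. If $P$ contains the ball of radius $r>0$ around $x$, then
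\begin{equation}\label{eq:gauge}
r\|\theta\|_2\le h(\theta)-\ip{x}{\theta}\le\sqrt n\,\|\theta\|_2 .
\end{equation}
The density below can therefore be normalized.

\begin{definition}[Wachspress distribution]
Let $x$ be an interior point of $P$. The distribution $\D_x$ is the law of $A=A(\theta)$ when $\theta$ has density proportional to $\exp(\ip{x}{\theta}-h(\theta))$.
\end{definition}

Write $\theta_{-j}$ for the weights of the elements other than $j$.

\begin{lemma}\label{lem:coupling}
For each $j\in\U$, the event $\{j\in A\}$ has probability $x_j$ and is independent of $\theta_{-j}$. Moreover, there is a set $A^j\subseteq\U-j$, determined by $\theta_{-j}$, such that almost surely $A^j\subseteq A$, and $A=A^j+j$ whenever $j\in A$.
\end{lemma}

\begin{proof}
Fix $\theta_{-j}$ with distinct subset sums. Let $B$ be the heaviest independent subset of $\U-j$. Let $A^j$ be the heaviest $I\subseteq\U-j$ with $I+j\in\I$, which exists because $j$ is not a loop. With $c\deq\theta(B)-\theta(A^j)$ we have
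\[
h(\theta)=\theta(B)+(\theta_j-c)_+ .
\]
The maximizer is $A^j+j$ if $\theta_j>c$, and it is $B$ if $\theta_j<c$.

The conditional density of $w=\theta_j-c$ is proportional to $\exp(x_jw-w_+)$. This function has integral $1/(1-x_j)$ over $w>0$ and $1/x_j$ over $w<0$. Hence
\[
\Prb(j\in A\mid\theta_{-j})=\frac{1/(1-x_j)}{1/(1-x_j)+1/x_j}=x_j .
\]

It remains to show that $A^j\subseteq B$. For $i\ne j$, let $H_i$ be the set of elements of $\U-j$ heavier than $i$. By the greedy algorithm in $\M/j$, we have $i\in A^j$ exactly when $\theta_i>0$ and $H_i+j$ does not span $i$. Likewise, $i\in B$ exactly when $\theta_i>0$ and $H_i$ does not span $i$. The first condition implies the second.
\end{proof}

\begin{lemma}\label{lem:sample}
If $P$ contains the ball of radius $r$ around $x$, one can generate an independent set whose law is within total variation distance $\xi$ of $\D_x$ in time $\operatorname{poly}(n,\log(1/r),\log(1/\xi))$.
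\end{lemma}

\begin{proof}
We use the following result \citep{dfk,lv}, with the initial ellipsoidal rounding of \citet{gls}. Suppose that a convex body in $\mathbb R^d$ has a membership oracle and lies between balls of radii $r_1\le r_2$ centered at the origin. Then its uniform distribution can be sampled to total variation distance $\xi$ in time $\operatorname{poly}(d,\log(r_2/r_1),\log(1/\xi))$.

Let $Q\deq\{\theta:h(\theta)-\ip{x}{\theta}\le1\}$. Membership is decided by the greedy algorithm, and \eqref{eq:gauge} gives $r_2/r_1\le\sqrt n/r$. Since
\[
e^{\ip{x}{\theta}-h(\theta)}=\int_0^\infty e^{-s}\1\{\theta\in sQ\}\,ds,
\]
the law of $\theta$ is a mixture of uniform distributions on dilates of $Q$. Dilation does not change $A(\theta)$, so it suffices to run the greedy algorithm on a sample from $Q$.
\end{proof}

Now fix a monotone submodular $f:2^\U\to[0,1]$ and $\delta\in(0,1/2)$. For $A\sim\D_x$ define
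\begin{equation}\label{eq:field}
d_j(\tau)\deq\E[\partial_jF(\tau\1_A)\mid j\in A],\qquad
g_{f,x}\deq\int_\delta^{1-\delta}e^{\tau-1}d(\tau)\,d\tau\in[0,1]^\U .
\end{equation}
The vector $g_{f,x}$ involves only values of $f$ on independent sets. It controls the approximation gap of $A$ as follows.

\begin{theorem}\label{thm:linear}
For every $O\subseteq\U$ and every vector $u\ge(1-\delta)\1_O$,
\[
(\alpha-3\delta)f(O)+\frac{f(\varnothing)}e-\E f(A)\le\ip{u-x}{g_{f,x}} .
\]
\end{theorem}

\begin{proof}
Let $V(\tau)\deq\E F(\tau\1_A)$. This function increases from $f(\varnothing)$ to $\E f(A)$, and
\[
V'(\tau)=\E\sum_{j\in A}\partial_jF(\tau\1_A)=\ip{x}{d(\tau)} .
\]
On the event $j\in A$ we have $\partial_jF(\tau\1_A)=\partial_jF(\tau\1_{A^j})$. By Lemma~\ref{lem:coupling}, $A^j$ is independent of that event and is contained in $A$. Therefore
\[
d_j(\tau)=\E\,\partial_jF(\tau\1_{A^j})\ge\E\,\partial_jF(\tau\1_A).
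\]
Summing over $j\in O$ and applying Lemma~\ref{lem:multi} gives $\ip{\1_O}{d(\tau)}\ge f(O)-V(\tau)$. Since $d$ and $V$ are nonnegative,
\[
\ip{u-x}{d(\tau)}\ge(1-\delta)f(O)-V(\tau)-V'(\tau).
\]
Multiply by $e^{\tau-1}$ and integrate over $[\delta,1-\delta]$. The coefficient of $f(O)$ is at least $(1-\delta)(\alpha-2\delta)\ge\alpha-3\delta$. The subtracted term equals
\[
e^{-\delta}V(1-\delta)-e^{\delta-1}V(\delta)\le\E f(A)-f(\varnothing)/e.\qedhere
\]
\end{proof}

\section{The Wachspress Bandit Algorithm}\label{sec:alg}

We describe a learner that proposes a set on every round and receives feedback only on randomly chosen \emph{probe} rounds. Both upper bounds follow from one guarantee for this learner, Proposition~\ref{prop:learner}.

\subsection{Algorithm Overview}

The learner has an accuracy $\delta\in(0,1/2)$ and a probe probability $\rho\in(0,1]$. Its domain, regularizer and learning rate are
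\[
K\deq(1-\delta)P+\frac{\delta}{2n}\1_\U,\qquad
\Phi(z)\deq2\sum_j\sqrt{z_j},\qquad
\eta\deq\frac{\rho\delta}{4\pi^2\sqrt{nk}} .
\]
Since $[0,1/n]^\U\subseteq P$, the polytope $P$ contains the ball of radius $\delta/(2n)$ around each point of $K$. In particular, all coordinates in $K$ are at least $\delta/(2n)$. By Cauchy--Schwarz, $0\le\Phi\le2\sqrt{nk}$ on $K$.

Given $x$ and $A\sim\D_x$, a probe draws $\tau\in(0,1)$ with the arcsine density $1/(\pi\sqrt{\tau(1-\tau)})$, plays $R\sim\tau A$, and observes $Y$. It returns the vector
\begin{equation}\label{eq:est}
\widetilde g_j\deq\pi e^{\tau-1}\,\1\{\delta\le\tau\le1-\delta\}\cdot
\frac{\1\{j\in A\}}{x_j}\cdot\frac{\1\{j\in R\}-\tau}{\sqrt{\tau(1-\tau)}}\cdot Y .
\end{equation}
The played set is independent because it is a subset of $A$.

\begin{algorithm}[ht]
\caption{Wachspress Learner}\label{alg}
\KwIn{Matroid $\M$; accuracy $\delta$; probe probability $\rho$.}
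\For{$t=1,\dots,T$}{
Let $z_t$ maximize $\eta\ip{z}{\sum_{s<t}\widehat g_s}+\Phi(z)$ over $z\in K$.\;
Compute $x_t\in K$ with $\|x_t-z_t\|_1\le\delta/(4nT)$.\;
Draw the proposal $A_t\sim\D_{x_t}$.\;
\eIf{an independent coin with success probability $\rho$ succeeds}{
Probe with $(x_t,A_t)$, and set $\widehat g_t=\widetilde g/\rho$ using \eqref{eq:est}.\;
}{
Set $\widehat g_t=0$.\;
}}
\end{algorithm}

\paragraph{Computational complexity.}
In our applications $1/\delta$ and $1/\rho$ are polynomial in $n$ and $T$. The set $K$ contains a ball of radius $1/(4n)$ and has a polynomial-time separation oracle \citep{cunningham}. On $K$, the objective defining $z_t$ is $\frac12$-strongly concave and $\operatorname{poly}(n,T)$-Lipschitz. The ellipsoid method \citep{gls} therefore computes $x_t$ in time $\operatorname{poly}(n,\log T)$.

We never run more than $n+1$ learners. Using Lemma~\ref{lem:sample} with $\xi=1/(10(n+1)T^2)$, the implementation can be coupled to agree with exact sampling except with probability $1/(10T)$. We analyze exact sampling and add $1/10$ to the final regret bounds.

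\subsection{Properties of the Bandit Estimator}

\begin{lemma}\label{lem:est}
A probe of the reward $f$ at $x\in K$ satisfies $\E\widetilde g=g_{f,x}$ and $|\widetilde g_j|\le2\pi/(x_j\sqrt\delta)$. Moreover,
\[
\sum_jx_j^{3/2}\,\E\widetilde g_j^{\,2}\le\pi^2\sqrt{nk}\Bigl(\E f(A)+\sigma^2+\frac1{2n}\sum_jf(\{j\})\Bigr).
\]
\end{lemma}

\begin{proof}
For $j\in A$, conditioning on whether $j\in R$ gives
\[
\E[(\1\{j\in R\}-\tau)Y\mid A,\tau]=\tau(1-\tau)\,\partial_jF(\tau\1_A).
\]
Since $\Prb(j\in A)=x_j$, it follows that $\E[\widetilde g_j\mid\tau]=\pi\sqrt{\tau(1-\tau)}\,e^{\tau-1}d_j(\tau)$ on $[\delta,1-\delta]$. Integrating against the arcsine density gives \eqref{eq:field}. On the same interval the last fraction in \eqref{eq:est} has absolute value at most $\delta^{-1/2}$, which proves the pointwise bound.

Given $\tau$ and $A\ni j$, that fraction has second moment one. By \eqref{eq:noise} and monotonicity, $\E[Y^2\mid A,\tau,R]\le f(A)+\sigma^2$. Writing $m_j\deq\E[f(A)\mid j\in A]$, we obtain
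\[
x_j^{3/2}\,\E\widetilde g_j^{\,2}\le\pi^2\sqrt{x_j}\,(m_j+\sigma^2)
\le\frac{\pi^2\sqrt{nk}}2\Bigl(\frac{x_j}k+\frac1n\Bigr)(m_j+\sigma^2).
\]
Now $\sum_jx_j\le k$ and $\sum_jx_jm_j=\E[|A|f(A)]\le k\,\E f(A)$. Lemma~\ref{lem:coupling} and submodularity give $m_j=\E f(A^j+j)\le\E f(A)+f(\{j\})$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Regret Analysis}

The estimates can have either sign, so we record the standard bound for square-root regularization in a form that allows this.

\begin{lemma}\label{lem:ftrl}
If $\eta\sqrt{z_{t,j}}\,|\widehat g_{t,j}|\le1/2$ for all $t$ and $j$, then every $u\in K$ satisfies
\[
\sum_t\ip{u-z_t}{\widehat g_t}\le\frac{2\sqrt{nk}}\eta+2\eta\sum_{t,j}z_{t,j}^{3/2}\,\widehat g_{t,j}^{\,2}.
\]
\end{lemma}

\begin{proof}
Let $H_t$ be the objective maximized by $z_t$, for $t\le T+1$. First-order optimality gives, for $z\in K$,
\[
H_t(z)\le H_t(z_t)-\sum_j(\sqrt{z_j}-\sqrt{z_{t,j}})^2/\sqrt{z_{t,j}} .
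\]
Write $\sqrt{z_{t+1,j}}=(1+w_j)\sqrt{z_{t,j}}$ and $b_j=\eta\sqrt{z_{t,j}}\,\widehat g_{t,j}$. Then
\[
H_{t+1}(z_{t+1})-H_t(z_t)-\eta\ip{z_t}{\widehat g_t}
\le\sum_j\sqrt{z_{t,j}}\bigl(2b_jw_j-(1-b_j)w_j^2\bigr)
\le2\sum_j\sqrt{z_{t,j}}\,b_j^2 .
\]
Sum over $t$, and use $H_1(z_1)\le2\sqrt{nk}$ and $H_{T+1}(z_{T+1})\ge\eta\sum_t\ip{u}{\widehat g_t}$.
\end{proof}

\begin{proposition}\label{prop:learner}
The proposals of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:learner}
\VAL\deq\E\sum_tf_t(A_t)\ge(\alpha-5\delta)\OPT+\frac1e\sum_tf_t(\varnothing)-\delta\sigma^2T-\frac{80nk}{\rho\delta}.
\end{equation}
The right-hand side is at most $\OPT$.
\end{proposition}

\begin{proof}
The last claim follows from $\sum_tf_t(\varnothing)\le\OPT$. We may therefore assume $\VAL<\OPT$.

Since $x_{t,j}\ge\delta/(2n)$, we have $z_{t,j}\le\frac32x_{t,j}$. Lemma~\ref{lem:est} then gives
\[
\eta\sqrt{z_{t,j}}\,|\widehat g_{t,j}|
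\le\frac{\delta}{4\pi^2\sqrt{nk}}\cdot\frac{2\pi\sqrt{3/2}}{\sqrt{\delta x_{t,j}}}
\le\frac{\sqrt3}{2\pi}<\frac12 .
\]
Let $O$ attain $\OPT$, and apply Lemma~\ref{lem:ftrl} with $u=(1-\delta)\1_O+\frac\delta{2n}\1_\U$. Conditional on the past, $\widehat g_t$ has mean $g_t\deq g_{f_t,x_t}$, and its second moments are $1/\rho$ times those of a probe. Use Lemma~\ref{lem:est}, together with $z_{t,j}^{3/2}\le2x_{t,j}^{3/2}$ and $\sum_tf_t(\{j\})\le\OPT$. This yields
\[
\E\sum_t\ip{u-z_t}{g_t}\le\frac{8\pi^2nk}{\rho\delta}+\delta\Bigl(\VAL+\sigma^2T+\frac{\OPT}2\Bigr).
\]
Replacing $z_t$ by $x_t$ changes the left-hand side by at most one, because $g_t\in[0,1]^\U$. After this replacement, Theorem~\ref{thm:linear} bounds it below by
\[
(\alpha-3\delta)\OPT+\frac1e\sum_tf_t(\varnothing)-\VAL .
\]
The result follows from $\VAL<\OPT$ and $8\pi^2+1<80$.
\end{proof}

The \emph{basic algorithm} with parameter $\gamma\in(0,1/2)$ runs one learner with $\delta=\rho=\gamma$ and plays its proposal whenever it does not probe.

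\begin{theorem}\label{thm:rate}
Under exact, bounded or additive feedback, there is an oracle-polynomial algorithm with $R_\alpha(T)\le30(nk)^{1/3}T^{2/3}$.
\end{theorem}

\begin{proof}
The basic algorithm earns at least $(1-\gamma)\VAL$. Multiplying the right-hand side of \eqref{eq:learner} by $1-\gamma$ lowers it by at most $\gamma\,\OPT$. Hence
\begin{equation}\label{eq:basic}
R_\alpha(T)\le6\gamma\,\OPT+\gamma\sigma^2T+\frac{80nk}{\gamma^2}.
\end{equation}
If $T>216nk$, take $\gamma=3(nk/T)^{1/3}<1/2$. Including the sampling error, the regret is at most $(21+\frac{80}9+\frac1{10})(nk)^{1/3}T^{2/3}$. If $T\le216nk$, any strategy has regret at most $T\le6(nk)^{1/3}T^{2/3}$.
\end{proof}

\subsection{Long Horizons}

For the rest of this section the feedback is exact or bounded, so $\sigma=0$. We use the following guarantee for \textsc{Exp3} \citep[Theorem 3.1]{auer}. With $L$ arms, parameter $\delta\in(0,1/2)$, and any fixed table of rewards in $[0,1]$, its expected reward is at least $1-2\delta$ times the total reward of any arm, minus $L\log L/\delta$.

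The \emph{anchored algorithm} sets $\delta=1/(100k)$ and draws a set $X\subseteq\U$ that contains each element independently with probability $1/k$. Its $L=|X|+1$ \emph{anchors} are the empty set and the singletons of $X$. For each anchor $J$ it runs a learner with $\rho=\delta/L$ on the rewards $S\mapsto f_t(S\cup J)$ and the matroid $\M/J$, with loops removed. Sets chosen by this learner are played together with $J$, and so are independent in $\M$.

On each round, with probability $\delta$, one uniformly chosen learner probes. On the other rounds, \textsc{Exp3} with parameter $\delta$ selects the learner whose proposal is played. The observations of those rounds go only to \textsc{Exp3}.

\begin{lemma}\label{lem:anchor}
The anchored algorithm satisfies $R_\alpha(T)\le-\OPT/(20k)+2\cdot10^6\,n^2k^2$.
\end{lemma}

\begin{proof}
Let $O$ attain $\OPT$, put $w(J)\deq\sum_tf_t(J)$, and condition on $X$. For an anchor $J\subseteq O$, the contracted problem also has optimum $\OPT$. By Proposition~\ref{prop:learner}, its learner has
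\[
\VAL_J\ge(\alpha-5\delta)\OPT+w(J)/e-80nkL/\delta^2 .
\]
The learners and the probe schedule do not depend on the choices of \textsc{Exp3}. We may thus condition on them, and on the observation that each proposal would produce, to obtain a fixed reward table. Arm $J$ has expected total $(1-\delta)\VAL_J$ in this table. The expected reward given $X$ is therefore at least
\[
(1-3\delta)\VAL_J-\frac{L\log L}\delta\ge(\alpha-8\delta)\OPT+\frac{w(J)}e-\frac{81nkL}{\delta^2}.
\]
Take $J=X\cap O$ if this is a singleton, and $J=\varnothing$ otherwise. Each $o\in O$ satisfies $\Prb(X\cap O=\{o\})\ge1/(ek)$, and submodularity gives $\sum_{o\in O}w(\{o\})\ge\OPT$ (we may take $O$ to be a base). Hence $\E w(J)\ge\OPT/(ek)$. The claim follows from $\E L\le2n/k$ and $e^{-2}-0.08>1/20$.
\end{proof}

\begin{theorem}\label{thm:cap}
Under exact or bounded feedback, there is an oracle-polynomial algorithm with $R_\alpha(T)=O(n^{5/3}k^{7/3})$.
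\end{theorem}

\begin{proof}
Let $p=(k/n)^{1/3}$ and $\gamma=p/(120k)$. Toss one coin before the first round. With probability $p$ run the anchored algorithm, and otherwise run the basic algorithm with parameter $\gamma$. By \eqref{eq:basic} and Lemma~\ref{lem:anchor},
\[
R_\alpha(T)\le\Bigl(6\gamma-\frac p{20k}\Bigr)\OPT+O\Bigl(\frac{nk^3}{p^2}+pn^2k^2\Bigr).
\]
The coefficient of $\OPT$ is zero, and both remaining terms equal $n^{5/3}k^{7/3}$.
\end{proof}

Choosing the better of Theorems~\ref{thm:rate} and~\ref{thm:cap} for the given $T$ proves Theorem~\ref{thm:main}.

\section{Lower Bounds for Partition Matroids}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $n\ge2$ and $k\ge C\log n$, suppose that $\Lambda\deq n/(Ck\log^4n)\ge1$, and let $T\le nk\Lambda^{2/3}$. There is a rank-$k$ partition matroid on $n$ elements on which, for every algorithm:
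\begin{enumerate}
\item[(a)] under exact feedback, some sequence of normalized monotone submodular rewards gives $R_\alpha(T)\ge C^{-1}\min\{T,\sqrt{nkT}\}$;
\item[(b)] under additive feedback with a fixed noise law, some normalized monotone submodular reward, repeated on every round, gives $R_\alpha(T)\ge C^{-1}\min\{T,(nk)^{1/3}T^{2/3}\}$.
\end{enumerate}
\end{theorem}

Appending zero rewards shows that the value of either bound at the largest admissible horizon remains a lower bound for all longer horizons.

\subsection{The Hard Instances}

We choose three universal constants in order: $c_0\le1/4$ sufficiently small, then $C_1$ sufficiently large, then $C$ sufficiently large. Put
\[
m\deq\lceil C_1\log n\rceil,\qquad q\deq k-m\ge\frac k2,\qquad
M\deq\Bigl\lfloor\frac n{200m}\Bigr\rfloor,\qquad N\deq\Bigl\lfloor\frac n{2k}\Bigr\rfloor .
\]
The matroid has $m$ \emph{heavy} parts of size $100M$ and $q$ \emph{light} parts of size $N$, each of capacity one. Leftover elements form a part of capacity zero.

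The adversary makes the following choices, independently across parts. In heavy part $i$ it draws a uniform subset $G_i$ of size $M$ and then a uniform element $o_i\in G_i$. In light part $i$ it draws a uniform element $w_i$. Let
\[
G\deq\textstyle\bigcup_iG_i,\qquad W\deq\{w_1,\dots,w_q\},\qquad O^\star\deq\{o_1,\dots,o_m\}\cup W .
\]
For any set $S$, define:
\begin{itemize}
\item $s(S)$, the fraction of heavy parts disjoint from $S$;
\item $u(S)$, the fraction of heavy parts that meet $S\setminus G$;
\item $v(S)$, the fraction of heavy parts that meet $S\cap G$;
\item $z(S)\deq|S\cap W|/q$.
\end{itemize}
Independent sets satisfy $s+u+v=1$. Let $\kappa\deq1/50$, and call an independent set \emph{tame} if $v\le\kappa$ and $z\le\kappa$.

The first component of the reward hides the elements $o_i$ and charges for empty heavy parts.

\begin{lemma}\label{lem:phi}
There is a normalized monotone submodular $\phi:2^\U\to[0,1]$ with $\phi(O^\star)\ge1-1/m!$ and the following property. Every independent set containing at most one $o_i$ has value $\phi^*(s(S))$, where $\phi^*$ does not depend on the hidden choices and $0\le\phi^*(s)\le\alpha-s/e$.
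\end{lemma}

\begin{proof}
Order the heavy parts uniformly at random, and draw $\ell\in\{0,\dots,m\}$ with probability proportional to $1/\ell!$. Let $H$ contain all elements of the first $\ell$ parts except the $o_i$. If $\ell<m$, add to $H$ the element $o_i$ of the next part. Define the coverage function $\phi(S)\deq\Prb(S\cap H\ne\varnothing)$. Then $\phi(O^\star)=\Prb(\ell<m)\ge1-1/m!$.

Let $S$ be independent and contain no $o_i$. It misses $H$ exactly when it misses the first $\ell$ parts. Its value is thus a function $\phi^*$ of $s(S)$, and
\[
1-\phi^*(s)\ge\Prb(\ell=0)+s\,\Prb(\ell=1)\ge(1+s)/e .
\]
Now let $i$ be a heavy part disjoint from $S$. Let $\beta_b$ be the probability that part $i$ is in position $b$ and that $S$ misses the first $b-1$ parts. Adding $o_i$ to $S$ gains $\sum_{b=1}^m\Prb(\ell=b-1)\beta_b$. Adding any other element of part $i$ gains $\sum_{b=1}^m\Prb(\ell=b)\,b\beta_b$, since part $i$ may occupy any of the first $b$ positions. The two gains agree because $b\,\Prb(\ell=b)=\Prb(\ell=b-1)$. So the same formula holds for sets with one $o_i$.
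\end{proof}

The second component keeps tame sets below the factor $\alpha$. On tame sets it reveals nothing about $G$, and it reveals $W$ only when $s>0$. Define
\[
\psi^*(s,z)\deq\tfrac13\bigl(1.51-s-\tfrac12s^2-\tfrac12(\kappa-z)s^2\bigr),\qquad s,z\in[0,1].
\]

\begin{lemma}\label{lem:psi}
There is a normalized monotone submodular $\psi:2^\U\to[0,0.9]$, determined by $G$ and $W$, with $\psi(O^\star)\ge0.82$. Every tame set satisfies $\psi(S)=\psi^*(s(S),z(S))\le1.51/3$.
\end{lemma}

\begin{proof}
For $(u,v,z)\in[0,1]^3$, put $p=1-u-\min\{v,\kappa\}$ and $r=1-u-\kappa$, so that $-\kappa\le r\le p$. Define
\[
D(u,v,z)\deq1+p+\tfrac12p^2+\tfrac12(\kappa-z)_+p_+^2-(v-\kappa)_+(1+r)-\tfrac12(z-\kappa)_+r_+^2
\]
and $\psi(S)\deq\frac13\bigl(2.51-D(u(S),v(S),z(S))\bigr)$. The function $D$ is continuous and piecewise polynomial, with right derivatives
\begin{align*}
-\partial_uD&=1+p+(\kappa-z)_+p_+-(v-\kappa)_+-(z-\kappa)_+r_+,\\
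-\partial_vD&=\begin{cases}1+p+(\kappa-z)_+p_+,&v<\kappa,\\1+r,&v\ge\kappa,\end{cases}
\qquad
-\partial_zD=\begin{cases}p_+^2/2,&z<\kappa,\\r_+^2/2,&z\ge\kappa.\end{cases}
\end{align*}
All three expressions are nonnegative; the first is at least $\kappa+r-r_+\ge0$. All three are also nonincreasing in each variable. For the first, note that $p-(z-\kappa)_+r_+$ is nonincreasing in $u$. For the other two, the jump at $\kappa$ is downward because $r\le p$.

Adding an element to a set raises at most one of $u,v,z$, by a fixed step. If it does so for a set, it does so for every subset of that set. Integrating the derivatives over this step shows that $\psi$ is monotone and submodular.

Finally, $D(0,0,0)=2.51$ and $D(1,1,1)=\kappa-\kappa^2/2>0$, which gives normalization and the range. At $O^\star$ we have $D(0,1,1)=1-0.98^2/2-0.98^3/2<0.05$. On a tame set, $p=s$ and the last two terms of $D$ vanish.
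\end{proof}

Set $a=1$ in case (a) and $a=2$ in case (b), and let
\[
\eps\deq\min\bigl\{\tfrac12,\,(c_0nk/T)^{1/(a+1)}\bigr\}.
\]
The assumption on $T$ gives $1/\eps\le c_0^{-1/2}\Lambda^{1/3}$. Consequently,
\begin{equation}\label{eq:params}
\eps^{a+1}T\le c_0nk,\qquad T\le n^2,\qquad \frac T\eps\le\frac{n^2}{\sqrt{c_0}\,C\log^4n}.
\end{equation}
Let $\zeta_1,\zeta_2,\dots$ be independent with density $2\sin^2(\pi y)$ on $[0,1]$. The rewards are as follows.
\begin{enumerate}
\item[(a)] Independently on each round, $f_t=\phi$ with probability $1-\eps$. Otherwise $f_t(S)=\psi(S)+\frac{\zeta_t}{100}\1\{S\ne\varnothing\}$.
\item[(b)] On every round, $f_t=(1-\eps)\phi+\eps\psi$, and the noise is $\zeta_t-1/2$.
\end{enumerate}
Each $f_t$ is normalized, monotone and submodular, with values in $[0,1]$. Given the hidden choices, the mean of $f_t(S)$ exceeds $(1-\eps)\phi(S)+\eps\psi(S)$ by an amount in $[0,\eps/200]$.

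\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that the regret, averaged over the adversary's choices, is at least $\eps T/200$. Some realization of those choices then gives the theorem. By conditioning on its random bits, we may assume that the algorithm is deterministic. We extend it to all real observation sequences, and write $s_t\deq s(S_t)$.

We compare the true interaction with two modified ones. Under $\Prb_1$, the observations are generated with $\phi^*(s_t)$ in place of $\phi(S_t)$. Under $\Prb_2$, in addition, $\psi^*(s_t,z(S_t))$ replaces $\psi(S_t)$.

\paragraph{Step 1: the optimum stays hidden.}
By Lemma~\ref{lem:phi}, the true interaction can be coupled to agree with $\Prb_1$ unless some query contains two of the $o_i$. Under $\Prb_1$, the queries are independent of the $o_i$ given $G$ and $W$. The exceptional event thus has probability at most $Tm^2/M^2$. By \eqref{eq:params} and $M\ge n/(400m)$, this is at most $\eps/1000$ for large $C$. Hence the true expected reward is at most
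\begin{equation}\label{eq:hybrid}
\E_1\Gamma+0.006\,\eps T,\qquad
\Gamma\deq\sum_t\bigl((1-\eps)\phi^*(s_t)+\eps\psi(S_t)\bigr).
\end{equation}

\paragraph{Step 2: exploration is costly.}
Call round $t$ \emph{early} if $s_1+\dots+s_t\le6\eps T$. Let $\mathcal E$ be the event that some early query is not tame. Since $\eps\le1/2$, Lemma~\ref{lem:phi} gives
\[
\Gamma\le(1-\eps)\alpha T-\frac1{2e}\sum_ts_t+\eps\sum_t\psi(S_t).
\]
If $\sum_ts_t>6\eps T$, the last two terms have a negative sum. Otherwise all rounds are early. In both cases Lemma~\ref{lem:psi} yields
\begin{equation}\label{eq:gamma}
\Gamma\le(1-\eps)\alpha T+\eps T\bigl(1.51/3+\1_{\mathcal E}\bigr).
\end{equation}
The two modified interactions agree until the first non-tame query has been chosen, and the early rounds form a prefix. Therefore $\Prb_1(\mathcal E)=\Prb_2(\mathcal E)$.

Under $\Prb_2$ the queries are independent of $G$. For a fixed independent $S$, the count $m\,v(S)$ is dominated by a binomial variable with parameters $m$ and $1/100$. By Hoeffding's inequality, for large $C_1$,
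\begin{equation}\label{eq:v}
\Prb_2\bigl(v(S_t)>\kappa\text{ for some }t\bigr)\le n^2e^{-m/5000}\le0.001 .
\end{equation}

\paragraph{Step 3: a single light part cannot be learned.}
Fix a light part $i$. Let $\widehat w$ be any randomized guess computed from the early queries, their observations, and $W-w_i$. We claim that
\begin{equation}\label{eq:guess}
\Prb_2(\widehat w=w_i)\le10^{-6}.
\end{equation}
Condition on $W-w_i$. For $j$ in part $i$, let $Q_j$ be the law $\Prb_2$ given $w_i=j$. Let $Q_0$ be the corresponding law when part $i$ contributes nothing to $z$. Put $B_j\deq\sum_{t\text{ early}}s_t\1\{j\in S_t\}$. A query has at most one element in part $i$, so $\sum_jB_j\le6\eps T$.

Given the past, the laws of $Y_t$ under $Q_j$ and $Q_0$ coincide if $j\notin S_t$. If $j\in S_t$, the two values of $\psi^*$ differ by $\Delta=s_t^2/(6q)\le s_t^2/(3k)$. In case (b), Lemma~\ref{lem:shift} bounds the squared Hellinger distance by $\pi^2\eps^2\Delta^2/2$. In case (a), the two laws share a component of weight $1-\eps$, so Lemma~\ref{lem:shift} and convexity give the bound $\eps\pi^2(100\Delta)^2/2$. In both cases the squared distance is at most
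\[
6000\,\eps^as_t\1\{j\in S_t\}/k^2 .
\]

Let $b\deq\sqrt{c_0}\,k^2/\eps^a$. Stop the interaction just before the observation of the first round that is not early or that takes the running value of $B_j$ above $b$. The event $\{\widehat w=j\}\cup\{B_j>b\}$ is determined by the stopped transcript and the coins of the guess. Along every stopped transcript, the squared Hellinger distances sum to at most $6000\sqrt{c_0}$. Lemma~\ref{lem:chain} and Markov's inequality give
\[
Q_j(\widehat w=j)\le Q_0(\widehat w=j)+\frac{\E_{Q_0}B_j}b+110\,c_0^{1/4}.
\]
Average over the $N\ge n/(4k)$ choices of $j$ and use \eqref{eq:params}. The result is at most $1/N+24\sqrt{c_0}+110c_0^{1/4}$, which proves \eqref{eq:guess} for small $c_0$ and large $C$.

\paragraph{Step 4: no early query contains much of $W$.}
The best early query depends on $W$, so \eqref{eq:guess} does not apply to it directly. We select a nearly best query by a stable rule, as in the monitor argument of \citet{bassily}.

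Let $Z_t\deq|S_t\cap W|$, and choose an early round $t^*$ with probability proportional to $2^{Z_t}$. If there is no early round, use the empty set as $S_{t^*}$ and take the maximum below to be zero. Otherwise, the conditional mean of $Z_{t^*}$ equals $\log_2\sum_{t\text{ early}}2^{Z_t}$ minus the entropy of $t^*$ in bits. It is therefore at least $\max_{t\text{ early}}Z_t-\log_2T$.

Now use the same rule with $W-w_i$ in place of $W$. Each round keeps at least half of its selection probability. The element of part $i$ in the selected query, if there is one, is a guess covered by \eqref{eq:guess}. Thus $\Prb_2(w_i\in S_{t^*})\le2\cdot10^{-6}$. Summing over $i$ gives
\[
\E_2\max_{t\text{ early}}Z_t\le2\cdot10^{-6}q+\log_2T\le10^{-5}q,
\]
where we used $T\le n^2$ and $q\ge\frac C2\log n$. By Markov's inequality, some early query has $z>\kappa$ with probability at most $0.001$. With \eqref{eq:v}, this shows that $\Prb_2(\mathcal E)\le0.002$.

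\paragraph{Step 5: compare with the benchmark.}
By \eqref{eq:hybrid} and \eqref{eq:gamma}, the expected reward is at most $(1-\eps)\alpha T+0.512\,\eps T$. For large $C_1$ we have $1/m!\le\eps/1000$, since $1/\eps\le n/\sqrt{c_0}$. Also $0.82\alpha>0.518$. Evaluating the rewards at $O^\star$ therefore gives
\[
\alpha\,\E\,\OPT\ge(1-\eps)\alpha T+0.517\,\eps T .
\]
The average regret is at least $\eps T/200$, as required.
\end{proof}

\appendix
\section{Hellinger Estimates}

The squared Hellinger distance $\mathsf H^2(\mu,\nu)\deq1-\int\sqrt{d\mu\,d\nu}$ is jointly convex, and the total variation distance is at most $\sqrt{2\mathsf H^2}$.

\begin{lemma}\label{lem:shift}
If $\zeta$ has density $2\sin^2(\pi y)$ on $[0,1]$, then the laws of $\zeta$ and $\zeta+\Delta$ satisfy $\mathsf H^2\le\pi^2\Delta^2/2$.
\end{lemma}

\begin{proof}
The square root $\chi$ of the density is absolutely continuous on $\mathbb R$, and $\|\chi'\|_2=\pi$. Hence $2\mathsf H^2=\|\chi(\cdot-\Delta)-\chi\|_2^2\le\pi^2\Delta^2$.
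\end{proof}

\begin{lemma}\label{lem:chain}
Let $\mu$ and $\nu$ be laws of a sequence $(Y_1,\dots,Y_T)$ specified by transition kernels. Let $h_t$ be the squared Hellinger distance between the two kernels at step $t$, as a function of the past. If $\sum_th_t\le B$ on every path, then the total variation distance between $\mu$ and $\nu$ is at most $\sqrt{2B}$.
\end{lemma}

\begin{proof}
Let $\mu_t$ and $\nu_t$ be the densities of the first $t$ coordinates with respect to the process that uses the average of the two kernels. Put $a_t\deq\int\sqrt{\mu_t\nu_t}$, so that $a_0=1$. Then
\[
a_{t-1}-a_t=\int\sqrt{\mu_{t-1}\nu_{t-1}}\;h_t\le\tfrac12\bigl(\E_\mu h_t+\E_\nu h_t\bigr).
\]
Summing gives $\mathsf H^2(\mu,\nu)=1-a_T\le B$. A stopped sequence is covered by padding it with a constant.
\end{proof}

\end{document}
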